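# Polynomial-Time Recovery of Positive Analytic Simplified Vine Posteriors from the Unnormalized Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepwise variational inference (VI) with vine copulas faces a dilemma. The forward Kullback–Leibler (KL) divergence recovers the posterior but needs posterior samples, while the tractable backward KL divergence gives the wrong parameters. We show that this dilemma can be avoided for a nonparametric class of posteriors. Suppose that the posterior on $[0,1]^d$ is a simplified vine on a given regular vine structure, and that its density is positive and analytic in each coordinate at scale $1/K$. We give a deterministic algorithm that recovers all marginals, all pair copulas and the evidence from high-precision evaluations of the unnormalized density. It reaches uniform error $\varepsilon$ in the log density in time polynomial in $d$, $K$ and $\log(1/\varepsilon)$. No truncation, log-concavity or mixing condition is needed. Without the simplifying assumption, every deterministic algorithm needs $2^d$ evaluations for the same task. The proof rests on an exact formula that expresses a simplified vine through its values on the two-dimensional faces at one corner of the cube.

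## 1 Introduction

A simplified vine describes a $d$-dimensional distribution by $d$ marginals and $d(d-1)/2$ bivariate copulas. Given samples, these components can be estimated tree by tree. In Bayesian inference only an unnormalized density is available, and the first tree is already defined by integrals over $d-2$ variables.

Griesbauer et al. (2026) brought the tree-by-tree procedure to VI. For Gaussian posteriors they prove that it is exact under the forward KL divergence, which is generally infeasible. They also prove that it fails under the backward KL divergence unless the coordinates are independent, and they adopt a Rényi divergence as a compromise. This leaves a basic question open: *if the posterior is a vine, can that vine be found efficiently from the unnormalized density by any method?*

We answer yes for positive analytic densities on a box and every given regular vine. The starting observation is that a variable at the lower end of its range has conditional quantile zero, whatever the other variables do. Such a variable leaves only univariate factors in the vine density. These factors can be learned and divided out, which replaces high-dimensional integration.

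**Related Work.** Tran et al. (2015) introduced vine variational families and fitted them by alternating optimization. Nagler and Czado (2016) showed that the simplifying assumption gives dimension-free convergence rates for density estimation from samples; see also the review by Nagler (2025). Our result is a computational counterpart that uses no samples and controls the full dependence on $d$.

Other guarantees for unnormalized densities use different structure. Junction tree methods have cost exponential in the treewidth (Lauritzen and Spiegelhalter, 1988), which can be $d-1$ for a vine. Sheng et al. (2025) treat star-structured VI for strongly log-concave targets. Surrogate methods need small tensor ranks (Dolgov et al., 2020) or a manageable space of approximating polynomials (Westermann and Zech, 2023).

Two ingredients of our proof have clear precedents. Expanding a log density about a reference configuration is classical for Markov random fields (Besag, 1974). Identifying hidden states only up to their observable effects is the idea behind Angluin's (1987) algorithm for automata. Kakade et al. (2023) and Liu and Moitra (2024) developed it for low-rank distributions with conditional samples. Like Liu and Moitra, we use the barycentric spanners of Awerbuch and Kleinberg (2008).

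**Contributions.**

- We recover positive analytic simplified vine posteriors in polynomial time, on any given regular vine (Theorem 3.1). This also gives the loss incurred at every truncation level (Corollary 3.2).
- We prove an exact face formula for simplified vines with positive continuous density on the closed cube (Theorem 3.3).
- We show, by standard arguments, that the regularity assumption alone leaves the problem intractable (Proposition 4.2).

## 2 Background

### 2.1 The inference problem

Fix data $\mathbf x$, and let $\mathbf Z\in[0,1]^d$, $d\ge2$, be the latent vector. Write $p(\mathbf z)=p(\mathbf z,\mathbf x)/p(\mathbf x)$ for the posterior and $p_S$ for its marginal on $S\subset[d]$. The algorithm may evaluate $\log p(\mathbf z,\mathbf x)$, and hence
$$\ell(\mathbf z):=\log p(\mathbf z,\mathbf x)-\log p(\mathbf 0,\mathbf x).$$
Running time counts these evaluations and all bit operations on their differences.

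### 2.2 Vine copulas

We use four standard properties of a regular vine $\mathcal V$ (Kurowicka and Cooke, 2006; Dißmann et al., 2013).

- **(V1)** Each pair $\{i,j\}$ is the conditioned set of exactly one edge. Let $D_{ij}=D_{ji}$ be its conditioning set.
- **(V2)** If $D_{ij}\neq\emptyset$, this edge joins two edges of the preceding tree. One of them has conditioned set $\{i,m\}$ and conditioning set $D_{ij}\setminus\{m\}$, for some $m\in D_{ij}$.
- **(V3)** If $a,b\in D_{ij}\cup\{i\}$ are distinct, then $D_{ab}\subset D_{ij}\cup\{i\}$.
- **(V4)** The variables can be labelled so that, for each $i$, the indices larger than $i$ have an ordering $j_1,\dots,j_{d-i}$ with $D_{ij_k}=\{j_1,\dots,j_{k-1}\}$.

Fix such a labelling. Call the index $m$ in (V2) the *parent* of $j$. This defines a forest $\mathcal T_i$ on $[d]\setminus\{i\}$ in which $D_{ij}$ is the set of proper ancestors of $j$. Write $m\succ_i j$ if $m$ is a proper descendant of $j$ in $\mathcal T_i$.

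By (V4), the indices larger than $i$ form a path from a root of $\mathcal T_i$. Also, every element of $D_{ab}$ exceeds $\min(a,b)$. Therefore
$$i<j\ \text{ and }\ m\succ_j i\quad\Longrightarrow\quad m<i.\tag{1}$$

Let $f_{i|D}$ and $F_{i|D}$ denote conditional posterior densities and distribution functions. We make two assumptions.

**(A1) Simplifying assumption.** For every edge of $\mathcal V$, the copula density $c_{ij}$ of $(Z_i,Z_j)$ given $\mathbf Z_{D_{ij}}$ does not depend on the conditioning value. Thus (Bedford and Cooke, 2001)
$$p(\mathbf z)=\prod_i f_i(z_i)\prod_{i<j}c_{ij}\big(F_{i|D_{ij}}(z_i|\mathbf z_{D_{ij}}),\,F_{j|D_{ij}}(z_j|\mathbf z_{D_{ij}})\big).\tag{2}$$

**(A2) Regularity.** The density $p$ is positive and smooth on the closed cube. For some $K\ge1$,
$$|\partial_k^n p(\mathbf z)|\le n!\,K^n\,p(\mathbf z)\qquad\text{for all }k,\ \mathbf z\text{ and }n\ge1.$$

By continuity, (A1) also holds at boundary conditioning values. Assumption (A2) excludes pair copulas with unbounded density, such as the Gaussian and Clayton copulas.

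## 3 Stepwise Recovery of Vine Posteriors

Below, $\widetilde O$ hides logarithmic factors of its argument.

**Theorem 3.1.** *Assume (A1) and (A2), and let $\varepsilon\in(0,1/2)$. There is a deterministic algorithm that takes $\mathcal V$, $K$ and $\varepsilon$ as input and runs in time polynomial in $d$, $K$ and $\log(1/\varepsilon)$. It returns a normalized simplified vine density $q$ on $\mathcal V$, with marginals $\hat f_i$ and pair copulas $\hat c_{ij}$, such that*
$$\|\log q-\log p\|_\infty\le\varepsilon,\qquad\|\log\hat f_i-\log f_i\|_\infty\le\varepsilon,\qquad\|\log\hat c_{ij}-\log c_{ij}\|_\infty\le\varepsilon .$$
*It also returns $\log p(\mathbf x)$ to within $\varepsilon$.*

*The algorithm uses $O(d^2N^3)$ evaluations, where $N=\widetilde O\big(K^4(d^4K+\log(1/\varepsilon))\big)$. They may carry arbitrary errors of size at most $2^{-b}$, for a suitable $b=\widetilde O(d^4K+\log(1/\varepsilon))$. The density $q$ and its vine sampling map can be evaluated to any requested number of digits in polynomial time.*

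Let $p^\tau$ be the truncation of (2) after tree $\tau$.

**Corollary 3.2.** *Under (A1) and (A2), the output $q$ is within $\varepsilon$ of the global maximum of the evidence lower bound, and of the variational Rényi and VR-IWAE bounds for every $\alpha\in(0,1)$. All losses $KL(p\,\|\,p^\tau)$, $0\le\tau<d$, can also be computed to within $\varepsilon$ in polynomial time.*

The proofs are in Appendices A to E. The rest of this section describes the method.

**Positions.** We record each conditional quantile by the point that has the same quantile when the conditioning variables are zero. For $i\ne j$ and $D=D_{ij}$, define the *position* $y_{ij}=y_{ij}(\mathbf z)$ and the map $H_{ij}$ by
$$F_{i|D}(y_{ij}\,|\,\mathbf 0)=F_{i|D}(z_i\,|\,\mathbf z_D),\qquad F_{i|D\cup j}\big(H_{ij}(s,t)\,|\,\mathbf 0,0\big)=F_{i|D\cup j}(s\,|\,\mathbf 0,t).$$
Then $H_{ij}(\cdot,t)$ is an increasing bijection of $[0,1]$, and $H_{ij}(s,0)=s$. Also, $y_{ij}=0$ whenever $z_i=0$. By (A1),
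$$y_{ij}=z_i\ \text{ if $j$ is a root of }\mathcal T_i,\qquad y_{im}=H_{ij}(y_{ij},y_{ji})\ \text{ if $m$ is a child of $j$ in }\mathcal T_i.\tag{3}$$

The following functions can be evaluated directly:
$$\lambda_i(s):=\ell(s\mathbf e_i),\qquad\Gamma_{ij}(s,t):=\ell(s\mathbf e_i+t\mathbf e_j)-\lambda_i(s)-\lambda_j(t).$$

**Theorem 3.3 (Face formula).** *If $p$ is positive and continuous on $[0,1]^d$ and satisfies (A1), then*
$$\ell(\mathbf z)=\sum_i\lambda_i(z_i)+\sum_{i<j}\Gamma_{ij}\big(y_{ij}(\mathbf z),y_{ji}(\mathbf z)\big).\tag{4}$$

Only the maps $H_{ij}$ in this formula are unknown.

**Removing the variables at zero.** Define
$$\gamma_{ij}(s,t):=\log\frac{c_{ij}\big(F_{i|D_{ij}}(s|\mathbf 0),F_{j|D_{ij}}(t|\mathbf 0)\big)}{c_{ij}(0,0)},\qquad w_{ij}(s):=\gamma_{ij}(s,0).$$
Thus $w_{ij}$ is the term that variable $j$ leaves on variable $i$ when $z_j=0$. For $i<j$, put
$$G_{ij}(s,t):=\ell(s\mathbf e_i+t\mathbf e_j)-\sum_{m<i,\ m\not\succ_i j}w_{im}(s)-\sum_{m\succ_j i}w_{jm}\big(H_{ji}(t,s)\big).\tag{5}$$

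**Lemma 3.4.** *Let $i<j$, and let $\omega_t$ be the density on $[0,1]$ proportional to $e^{G_{ij}(\cdot,t)}$. Then $H_{ij}(\cdot,t)$ is the increasing map that transports $\omega_t$ to $\omega_0$, and $w_{ji}(t)=\log\omega_t(0)-\log\omega_0(0)$.*

By (1), both sums in (5) involve only indices $m<i$. This suggests an induction on $i$. The obstacle is the opposite map $H_{ji}$ in (5), which we identify through its effect on the earlier variables.

**Probes.** Let $i<j$. Take a path $i=m_1,m_2,\dots,m_\nu$ in $\mathcal T_j$, with each index a child of the preceding one, and parameters $s_1,\dots,s_\nu\in[0,1]$. The associated *probe of $(j,i)$* is the function
$$\varphi(t)=\sum_{k=1}^\nu\Gamma_{m_kj}(s_k,t_k),\qquad t_1=t,\quad t_{k+1}=H_{jm_k}(t_k,s_k).$$

**Lemma 3.5.** *For each such probe there is a point $\boldsymbol\xi$, supported on $\{m_1,\dots,m_\nu\}$, such that*
$$\varphi(t)=\ell(\boldsymbol\xi+t\mathbf e_j)-\ell(\boldsymbol\xi)-\lambda_j(t)\qquad\text{for all }t.\tag{6}$$
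*It is obtained from $s_1,\dots,s_\nu$ by at most $d^2$ applications of maps $H_{ab}$ with $\min(a,b)<i$, or of their inverses in the first argument. Inverses occur only for $a<b$.*

Probes need not determine a position uniquely, for example when some pair copulas are independence copulas. Appendix C shows that positions which no probe distinguishes are interchangeable.

**The procedure.** Let $g_{ij}$ be the density of $(Z_i,Z_j)$ given $\mathbf Z_{D_{ij}}=\mathbf 0$. Its copula is $c_{ij}$. Below, interpolation uses the $N+1$ Chebyshev nodes in each variable, and hats denote computed objects.

> **Algorithm 1: Recovery in two sweeps**
>
> *Forward sweep.* For $i=1,\dots,d-1$ and each $j>i$:
>
> 1. Let $\mathcal P$ consist of the zero function and the stored probes in $\mathcal S_{jm}$, for all children $m$ of $i$ in $\mathcal T_j$. For $\psi\in\mathcal P$, put $\varphi_\psi(s,t):=\Gamma_{ij}(s,t)+\psi(H_{ji}(t,s))$. For each $s$ this is a probe of $(j,i)$. Evaluate it at the nodes by (6), and interpolate.
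> 2. Define $\hat H_{ji}(t,s)$ as a minimizer over $y\in[0,1]$ of $\sum_{\psi\in\mathcal P}\big(\hat\psi(y)-\hat\varphi_\psi(s,t)+\hat\varphi_0(s,t)\big)^2$.
> 3. Evaluate (5) at the nodes, and interpolate to obtain $\hat G_{ij}$. Define $\hat H_{ij}$ and $\hat w_{ji}$ from it by Lemma 3.4.
> 4. Consider the polynomials $\hat\varphi_\psi(s,\cdot)$, with $\psi\in\mathcal P$ and $s$ a node. Select at most $N+1$ of them so that all the others are linear combinations of these with coefficients in $[-2,2]$. Store the corresponding probes as $\mathcal S_{ji}$, with their paths, parameters and polynomials.
>
> *Backward sweep.* For $i=d-1,\dots,1$ and $j=j_{d-i},\dots,j_1$, compute $\hat g_{ij}$ by equation (12) of Appendix D.
>
> *Output.* The vine built from the computed marginals and the copulas of the $\hat g_{ij}$.

## 4 Scope of the Results

### 4.1 Examples

Suppose that the marginal and pair copula densities of a simplified vine are positive and analytic on their closed domains. Frank copulas and positive Bernstein copulas are examples. By compactness, (A2) holds for some $K$, although $K$ may grow quickly with $d$. The following untruncated family has controlled $K$.

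**Proposition 4.1.** *Let $p_0$ be Markov with respect to the first tree of $\mathcal V$ and satisfy (A2) with constant $K_0$. On each edge of the higher trees, place a copula density $1+\theta_{ij}(1-2u)(1-2v)$ with $|\theta_{ij}|\le1/(2d)$. The resulting simplified vine satisfies (A2) with $K=O(dK_0)$.*

For instance, take a D-vine and $p_0\propto\exp\{d^2\sum_i(2z_i-1)(2z_{i+1}-1)\}$. Then $K=O(d^3)$. The higher trees change the log density by only $O(d)$, so the corners $\mathbf 0$ and $\mathbf 1$ are separated by a barrier of order $d^2$ in log density. Theorem 3.1 therefore covers strongly multimodal posteriors in which every tree is non-trivial.

### 4.2 Dropping the simplifying assumption

**Proposition 4.2.** *Assume only (A2).*

*(a) For $K=4$, any deterministic algorithm that guarantees $\|\log q-\log p\|_\infty\le1/6$ needs at least $2^d$ exact evaluations in the worst case.*

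*(b) For $K=d^4$, computing the log normalizing constant to within $1$ is NP-hard, even when the unnormalized log density is an explicit quadratic polynomial.*

## 5 Conclusion

For positive analytic posteriors on a box, the simplifying assumption on a known vine makes an otherwise intractable inference problem solvable in polynomial time. In this class the pair copulas that a forward KL fit would return are available without posterior samples.

**Future Work.** The result concerns computational complexity, and we do not claim that Algorithm 1 is practical. Its exponents are large, and its guarantee tolerates only exponentially small departures from (A1). We leave open whether larger departures, unbounded copula densities or an unknown vine structure can be handled in polynomial time.

## A Exact Identities

We first verify (3). By (A1), $F_{i|D\cup j}(z_i|\mathbf z_D,z_j)$ is a fixed function of $F_{i|D}(z_i|\mathbf z_D)$ and $F_{j|D}(z_j|\mathbf z_D)$. It is therefore unchanged when $(z_i,z_j,\mathbf z_D)$ is replaced by $(y_{ij},y_{ji},\mathbf 0)$. The definition of $H_{ij}$ now gives (3).

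Equation (2) and the definition of $\gamma_{ij}$ give
$$\ell(\mathbf z)=\sum_i\log\frac{f_i(z_i)}{f_i(0)}+\sum_{i<j}\gamma_{ij}(y_{ij},y_{ji}),\tag{7}$$
$$f_{i|D\cup j}(s|\mathbf 0,t)=c_{ij}(0,0)\,f_{i|D}(s|\mathbf 0)\,e^{\gamma_{ij}(s,t)},\qquad D=D_{ij}.\tag{8}$$
Evaluate (7) on an axis, and iterate (8) with $t=0$. This yields
$$\lambda_i(s)=\log\frac{f_i(s)}{f_i(0)}+\sum_{m\ne i}w_{im}(s),\qquad f_{i|D}(s|\mathbf 0)\propto f_i(s)\exp\sum_{m\in D}w_{im}(s),\tag{9}$$
where $D$ is any path starting at a root of $\mathcal T_i$.

**Proof of Theorem 3.3.** Put $W_{ij}:=\sum_{m\succ_i j}w_{im}$. Consider $\mathbf z=s\mathbf e_i+t\mathbf e_j$. By (3), $y_{im}=H_{ij}(s,t)$ if $m\succ_i j$, and $y_{im}=s$ otherwise. The symmetric statement holds for $j$, and all other variables have position zero. Thus
$$\ell(s\mathbf e_i+t\mathbf e_j)=\log\frac{f_i(s)f_j(t)}{f_i(0)f_j(0)}+\gamma_{ij}(s,t)+\sum_{m\ne i,j}\big[w_{im}(y_{im})+w_{jm}(y_{jm})\big].\tag{10}$$
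Subtracting the axis terms (9) gives
$$\Gamma_{ij}(s,t)=\gamma_{ij}(s,t)+J_{ij}(s,t)+J_{ji}(t,s),$$
where $J_{ij}(s,t):=W_{ij}(H_{ij}(s,t))-(w_{ij}+W_{ij})(s)$.

Now let $\mathbf z$ be arbitrary. The function $W_{ij}$ is the sum of $w_{im}+W_{im}$ over the children $m$ of $j$ in $\mathcal T_i$. By (3),
$$J_{ij}(y_{ij},y_{ji})=\sum_{m\text{ child of }j}(w_{im}+W_{im})(y_{im})-(w_{ij}+W_{ij})(y_{ij}).$$
The sum over $j\ne i$ telescopes along $\mathcal T_i$. Only the roots remain, and they contribute $-\sum_{m\ne i}w_{im}(z_i)$. Summing over $i$ and using (7) and (9) proves (4). ∎

**Proof of Lemma 3.4.** Let $D=D_{ij}$. The indices larger than $i$ form a path from a root of $\mathcal T_i$. So each $m\ne i,j$ falls into exactly one of three cases: $m\in D$, or $m\succ_i j$, or $m$ occurs in the first sum of (5). Insert (10) into (5) and use (8) and (9). This gives
$$G_{ij}(s,t)=\log f_{i|D\cup j}(s|\mathbf 0,t)+W_{ij}(H_{ij}(s,t))+(\text{a function of }t).$$
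Differentiating the definition of $H_{ij}$ gives
$$f_{i|D\cup j}(s|\mathbf 0,t)=f_{i|D\cup j}\big(H_{ij}(s,t)|\mathbf 0,0\big)\,\partial_sH_{ij}(s,t).\tag{11}$$
Hence $\omega_t(s)$ is proportional to $\omega_0(H_{ij}(s,t))\,\partial_sH_{ij}(s,t)$. Both integrate to one, so they are equal. Finally, (8) and (11) at $s=0$ give
$$w_{ji}(t)=\gamma_{ij}(0,t)=\log\partial_sH_{ij}(0,t)=\log\omega_t(0)-\log\omega_0(0).\qquad∎$$

**Proof of Lemma 3.5.** By (1), $m_1>\dots>m_\nu$. Also $D_{m_kj}=D_{ij}\cup\{m_1,\dots,m_{k-1}\}$. We choose $\xi_{m_1},\xi_{m_2},\dots$ successively so that $y_{m_kj}(\boldsymbol\xi)=s_k$.

Let $m=m_k$. The positions $y_{am}$, for $a\in\{m_1,\dots,m_{k-1}\}$, involve only indices larger than $m$ and are already available. By (3), $y_{mj}$ arises from $\xi_m$ by applying the bijections $H_{ma}(\cdot,y_{am})$ in the order given by $\mathcal T_m$. Partners at zero act as the identity. Inverting these bijections, starting from $s_k$, gives $\xi_m$ and the intermediate positions $y_{ma}$. We then compute the outputs $H_{am}(y_{am},y_{ma})$ for later use. Each ordered pair in the support is used at most once, and its smaller index is less than $i$.

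Apply (4) at $\boldsymbol\xi+t\mathbf e_j$ and at $\boldsymbol\xi$, and subtract. A term $\Gamma_{ab}$ vanishes if either argument is zero. If $a,b$ both lie in $\{m_1,\dots,m_\nu\}\subset D_{m_\nu j}\cup\{m_\nu\}$, then $j\notin D_{ab}$ by (V3), so that term cancels. What remains is $\lambda_j(t)$ and the terms of the pairs $\{m_k,j\}$. Since $\boldsymbol\xi$ vanishes on $D_{ij}$, we have $y_{ji}=t$, and (3) gives $y_{jm_k}=t_k$. This proves (6). ∎

## B Analyticity and Interpolation

From now on we assume (A2), and $C$ denotes an absolute constant whose value may change.

By integration, every marginal $p_S$ satisfies (A2). So $\log p_S$ is $K$-Lipschitz in each coordinate, and every univariate conditional density takes values in $[e^{-K},e^K]$. Put $r_0=1/(8K)$. Taylor expansion extends $p_S$ analytically in each coordinate, with
$$\big|p_S(\mathbf z+\zeta\mathbf e_k)/p_S(\mathbf z)-1\big|\le1/7\qquad(\zeta\in\mathbb C,\ |\zeta|\le r_0).\tag{$*$}$$

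Call a function on $[0,1]$ *$(r,B)$-analytic* if it extends analytically to the complex $r$-neighbourhood of $[0,1]$, with modulus at most $B$.

The maps $H_{ij}$ can be exponentially steep where a density has a deep valley, so we never interpolate them. The next lemma shows that the compositions which we do interpolate are well behaved.

**Lemma B.1.** *Let $F(t|s)=F_{j|D_{ij}\cup i}(t|\mathbf 0,s)$ and $\Psi:[0,1]\to\mathbb R$. Suppose that $t\mapsto\Psi(F(t|s))$ is $(r_0,B)$-analytic for every $s$. Then $s\mapsto\Psi(F(t|s))$ is $(r_1,B)$-analytic for every $t$, where $r_1=10^{-6}K^{-4}$.*

**Proof.** Write $f=\partial_tF$. Fix $t$ and $s_0$, and put $v=F(t|s_0)$. Let $I\subset[0,1]$ be a closed interval of length $r_0/2$ containing $s_0$. Define the continuous curve $y(s)$ by $F(y(s)|s)=v$. Let
$$\mu=\max_{s\in I}f(y(s)|s)\ge e^{-K},$$
and let $s^*$ attain the maximum.

The **first step** is to extend $\Psi$ near $v$. On the disc of radius $r_0$ about $y(s^*)$, the derivative of $F(\cdot|s^*)$ is within $\mu/7$ of $\mu$, by $(*)$. So $F(\cdot|s^*)$ is injective there. By Rouché's theorem, its image contains the disc $U=\{u:|u-v|<\mu r_0/2\}$. Points of $U\cap[0,1]$ have preimages in $[0,1]$, by conjugation symmetry and monotonicity. Composing with the inverse extends $\Psi$ analytically to $U$, with modulus at most $B$.

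The **second step** is to bound $h(s):=F(t|s)-v$ for $s\in I$. Since $y(s_0)=t$, every $t'$ between $t$ and $y(s)$ equals $y(s')$ for some $s'\in I$. By $(*)$,
$$f(t'|s)\le\tfrac43f(t'|s')\le\tfrac43\mu .$$
Integrating over $t'$ gives $|h(s)|\le2\mu$.

The **third step** is to pass to complex $s$. By $(*)$, $h$ is analytic with $|h|\le3$ on $|\zeta-s_0|\le r_0$. Let $P$ be its Taylor polynomial at $s_0$ of degree $n=\lceil2K\rceil+2\le5K$. On the disc of radius $r_0/2$,
$$|h-P|\le3\cdot2^{-n}\le e^{-K}\le\mu .$$
Thus $|P|\le3\mu$ on $I$. Markov's inequality for polynomials gives $|P^{(k)}(s_0)|\le3\mu\,r_2^{-k}$, where $r_2=r_0/(4n^2)$. Hence $|h|\le(3e+1)\mu<10\mu$ on $|\zeta-s_0|\le r_2$.

Since $h(s_0)=0$, the Schwarz lemma gives $|h(\zeta)|<\mu r_0/2$ whenever $|\zeta-s_0|<r_0r_2/20$. This radius exceeds $r_1$. On that disc $F(t|\zeta)\in U$, and the first step applies. ∎

**Lemma B.2.** *The following functions are $(r_1,CdK)$-analytic in each variable when the other is fixed in $[0,1]$:*

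*(a) $\lambda_i$, $\log f_i$, $\log g_{ij}$ and $G_{ij}$;*

*(b) every probe, as a function of $t$ and its first parameter $s_1$.*

**Proof.** (a) For the first three functions, use $(*)$ and the Lipschitz bound. For any edge with conditioning set $D$, the function $\gamma_{ab}(y_{ab}(\mathbf z),y_{ba}(\mathbf z))$ equals
$$\log p_{D\cup\{a,b\}}+\log p_D-\log p_{D\cup a}-\log p_{D\cup b}$$
minus its value at $\mathbf 0$. Each term in the two sums of (5) is such a function at $\mathbf z=s\mathbf e_i+t\mathbf e_j$. Each is therefore $(r_0,CK)$-analytic in $s$ and in $t$, as is $\ell(s\mathbf e_i+t\mathbf e_j)$.

(b) By (6) and $(*)$, every probe is $(r_0,2K+2)$-analytic in $t$. Write a probe of $(j,i)$ with first parameter $s$ as $\Gamma_{ij}(s,t)+\psi(H_{ji}(t,s))$, where $\psi$ is zero or a probe of $(j,m_2)$. The first term is itself a probe, and it is $(r_0,2K+2)$-analytic in $s$ as well. So the second term is $(r_0,4K+4)$-analytic in $t$ for every $s$. It equals $\Psi(F(t|s))$ with $\Psi=\psi\circ F(\cdot|0)^{-1}$, and Lemma B.1 applies. ∎

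For an $(r,B)$-analytic function with $r\le1$, the Chebyshev interpolant of degree $N$ has uniform error at most $4B(1+r)^{-N}/r$. For $N\ge2$, the interpolation operator has norm at most $1+\frac2\pi\log(N+1)\le N$ (Trefethen, 2013, Theorems 8.2 and 15.2). Applying these bounds one variable at a time, every function in Lemma B.2 has interpolation error at most
$$\delta:=CdK^5N\,e^{-r_1N/2}.$$

## C Stability

Put $\Lambda=dNe^K$, and write $A\lesssim B$ for $A\le\Lambda^{Cd}B$. We use the following elementary fact repeatedly.

**(F)** If two densities are proportional to $e^U$ and $e^{U'}$ with $|U-U'-\text{const}|\le\Delta$, then their logarithms differ by at most $2\Delta$, and so do their distribution functions.

For $i<j$, define the pseudometrics
$$\rho_{ij}(s,s')=|s-s'|,\qquad\rho_{ji}(t,t')=\sup_{\varphi\text{ probe of }(j,i)}|\varphi(t)-\varphi(t')|.$$
We measure errors in a position $y_{ab}$ by $\rho_{ab}$.

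**Lemma C.1.** *Let $i<j$.*

*(a) $\rho_{ji}(t,t')\le2K|t-t'|$. If $m$ is a child of $i$ in $\mathcal T_j$, then $\rho_{jm}\le\rho_{ji}$ and*
$$\rho_{jm}\big(H_{ji}(t,s),H_{ji}(t',s)\big)\le2\rho_{ji}(t,t').$$

*(b) $|w_{ji}(t)-w_{ji}(t')|\le2\cdot5^{i-1}\rho_{ji}(t,t')$.*

*(c) $|H_{ij}(s,t)-H_{ij}(s',t')|\lesssim|s-s'|+\rho_{ji}(t,t')$. The same holds for the inverse in the first argument.*

*(d) For all $a\ne b$ and $m\succ_a b$,*
$$\rho_{am}\big(H_{ab}(s,t),H_{ab}(s',t')\big)\lesssim\rho_{ab}(s,s')+\rho_{ba}(t,t').$$

**Proof.** (a) The first bound follows from (6). If $\psi$ is a probe of $(j,m)$, then $\psi(H_{ji}(\cdot,s))$ is the difference of two probes of $(j,i)$. For $s=0$ we have $\Gamma_{ij}(0,\cdot)=0$ and $H_{ji}(t,0)=t$, so $\psi$ is itself a probe of $(j,i)$.

(b) We use induction on $i$. By (5), $G_{ij}(s,t)-G_{ij}(s,t')$ equals, up to a term free of $s$,
$$\Gamma_{ij}(s,t)-\Gamma_{ij}(s,t')-\sum_{m\succ_j i}\big[w_{jm}(H_{ji}(t,s))-w_{jm}(H_{ji}(t',s))\big].$$
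By (1), part (a) and the induction hypothesis, its modulus is at most
$$\Big(1+4\sum_{m<i}5^{m-1}\Big)\rho_{ji}(t,t')=5^{i-1}\rho_{ji}(t,t').$$
Now apply (F) and Lemma 3.4.

(c) Conditional densities lie in $[e^{-K},e^K]$, and conditional distribution functions are $2K$-Lipschitz in each conditioning variable. So every $H_{ab}$, and its inverse in the first argument, is $e^{CK}$-Lipschitz in both arguments. This handles the change in $s$.

By the bound in (b) and by (F), the distribution functions of $\omega_t$ and $\omega_{t'}$ differ by $\lesssim\rho_{ji}(t,t')$. Since $|G_{ij}|\le CdK$, every $\omega_t$ is at least $e^{-CdK}$. Lemma 3.4 now handles the change in $t$.

(d) If $a<b$, use (c) and $\rho_{am}(y,y')\le2K|y-y'|$. If $a>b$, use (a) for the change in the first argument, and the Lipschitz bound for the change in the second. ∎

## D Proof of Theorem 3.1

We take evaluation and rounding errors to be at most $\delta$. The minimization in step 2 of Algorithm 1 is performed to within $\delta^2$ in value.

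### D.1 The forward sweep

For $m<j$, say that the pair $(m,j)$ has *error at most $E$* if the following three statements hold.

- **(I1)** The polynomials stored with $\mathcal S_{jm}$, the functions $\hat G_{mj}$ and $\hat w_{jm}$, and the map $\hat H_{mj}$ and its inverse are uniformly within $E$ of their targets.
- **(I2)** For every child $k$ of $m$ in $\mathcal T_j$ and all $s,t$, we have $\rho_{jk}\big(\hat H_{jm}(t,s),H_{jm}(t,s)\big)\le E$.
- **(I3)** For all $t,t'$, we have $\rho_{jm}(t,t')\le(12N^2)^m\max_{\psi\in\mathcal S_{jm}}|\psi(t)-\psi(t')|+E$.

An empty maximum is zero. Assume that all pairs $(m,j)$ with $m<i$ have error at most $E$, where $E\ge\delta$. We show that each pair $(i,j)$ then has error at most $\Lambda^{Cd^3}E$.

In the **first step**, each point $\boldsymbol\xi$ is computed by at most $d^2$ applications of stored maps, by Lemma 3.5. At any given input, a stored map differs from the true map by $\lesssim E$ in the pseudometric in which its output is next used. This follows from (I1), (I2) and Lemma C.1(a). By Lemma C.1(c) and (d), the true map enlarges the input errors by a factor of at most $\Lambda^{Cd}$. Hence $\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|_\infty\le\Lambda^{Cd^3}E$.

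The function $\ell$ is $K$-Lipschitz in each coordinate. So (6) and Appendix B give, after increasing $C$,
$$\|\hat\varphi_\psi-\varphi_\psi\|_\infty\le E_1:=\Lambda^{Cd^3}E\qquad(\psi\in\mathcal P).$$

In the **second step**, let $y^*=H_{ji}(t,s)$ and $\hat y=\hat H_{ji}(t,s)$. We have $\psi(y^*)=\varphi_\psi(s,t)-\varphi_0(s,t)$, so the objective at $y^*$ is at most $9|\mathcal P|E_1^2$. At $\hat y$ it is at most $\delta^2$ larger. Since $|\mathcal P|\le1+d(N+1)$, it follows that $|\psi(\hat y)-\psi(y^*)|\lesssim E_1$ for every $\psi\in\mathcal P$. By (I3),
$$\rho_{jm}(\hat y,y^*)\lesssim E_1$$
for each child $m$ of $i$ in $\mathcal T_j$. This is (I2) for $(i,j)$.

In the **third step**, Lemma C.1(a) extends this bound to all $m\succ_j i$. Lemma C.1(b) and (I1) then give $|\hat w_{jm}(\hat y)-w_{jm}(y^*)|\lesssim E_1$. The terms $w_{im}$ with $m<i$ are covered by (I1). So (5) is evaluated with error $\lesssim E_1$, and $\|\hat G_{ij}-G_{ij}\|_\infty\lesssim E_1$ by Lemma B.2. Lemma 3.4, (F) and the bound $\omega_t\ge e^{-CdK}$ give the rest of (I1).

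In the **fourth step**, fix $t,t'$ and let $\Delta=\max_{\varphi\in\mathcal S_{ji}}|\varphi(t)-\varphi(t')|$. By the choice of $\mathcal S_{ji}$, for each node $s$ and each $\psi\in\mathcal P$,
$$|\varphi_\psi(s,t)-\varphi_\psi(s,t')|\le\Delta':=2(N+1)(\Delta+2E_1)+2E_1.$$
Subtracting the case $\psi=0$ gives $|\psi(H_{ji}(t,s))-\psi(H_{ji}(t',s))|\le2\Delta'$. Now apply (I3) to the children of $i$ in $\mathcal T_j$. It shows that *every* probe $\varphi$ of $(j,i)$ whose first parameter is a node satisfies
$$|\varphi(t)-\varphi(t')|\le3(12N^2)^{i-1}\Delta'+E.$$
For an arbitrary probe, interpolate in its first parameter, using Lemma B.2(b). This gives
$$\rho_{ji}(t,t')\le N\big(3(12N^2)^{i-1}\Delta'+E\big)+2\delta\le(12N^2)^i\Delta+\Lambda^{Cd}E_1,$$
which is (I3).

For $i=1$ the induction hypothesis is empty, and we start from $E=\delta$. At the end of the sweep, every pair has error at most $\Lambda^{Cd^4}\delta$.

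### D.2 The backward sweep

Let $a_i(s):=f_{i|\{i+1,\dots,d\}}(s|\mathbf 0)$. By (9),
$$a_i\propto\exp\Big(\lambda_i-\sum_{m<i}w_{im}\Big).$$
So $\log a_i$ is available to within $\Lambda^{Cd^4}\delta$. The chain rule gives $p(\mathbf 0)=\prod_ia_i(0)$, and hence the evidence:
$$\log p(\mathbf x)=\log p(\mathbf 0,\mathbf x)-\sum_i\log a_i(0).$$

We have $f_d=a_d$. For $i<j$ and $D=D_{ij}$, equation (11) and Lemma 3.4 give
$$g_{ij}(s,t)=f_{j|D}(t|\mathbf 0)\;f_{i|D\cup j}\big(H_{ij}(s,t)|\mathbf 0,0\big)\;\frac{\omega_t(s)}{\omega_0(H_{ij}(s,t))}.\tag{12}$$
Moreover, $f_{i|D}(s|\mathbf 0)=\int_0^1g_{ij}(s,t)\,dt$, which equals $f_i(s)$ when $j=j_1$.

In the order of Algorithm 1, each factor of (12) is known when it is needed.

- The first factor is $f_j$ if $D=\emptyset$. Otherwise it is proportional to $g_{jm}(t,0)$, where $m$ is the parent of $i$ in $\mathcal T_j$. Both $j$ and $m$ exceed $i$, so it has already been computed.
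- The density in the second factor is $a_i$ if $j=j_{d-i}$. Otherwise it comes from integrating the result of the preceding step.
- The map $H_{ij}$ and the densities $\omega_t$ come from the forward sweep.

At each step, evaluate the logarithm of (12) at the nodes, interpolate and normalize. The true univariate log densities involved are $CdK$-Lipschitz. So each step enlarges the largest error so far by a factor of at most $\Lambda^{Cd}$. There are fewer than $d^2$ steps. Hence all $\log\hat g_{ij}$ and $\log\hat f_i$ are within $E'=\Lambda^{Cd^4}\delta$ of their targets.

### D.3 Accuracy of the output

Each $\hat c_{ij}$ is the copula density of a positive density, so $q$ is a normalized simplified vine. By (F), the marginal quantile functions of $\hat g_{ij}$ and $g_{ij}$ differ by at most $2e^KE'$. The logarithms of $g_{ij}$ and of its marginals are $K$-Lipschitz in each variable. Sklar's formula therefore gives
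$$\|\log\hat c_{ij}-\log c_{ij}\|_\infty\le e^{CK}E'.$$

By (F), a bound of the same form holds for the conditional distribution functions of these copulas. The true conditional distribution functions and $\log c_{ij}$ are $e^{CK}$-Lipschitz. By induction over the $d-1$ trees, the copula arguments in (2) and their computed versions differ by $\lesssim E'$. Summing the logarithms of all factors gives $\|\log q-\log p\|_\infty\lesssim E'$.

All errors are thus at most
$$(dNe^K)^{Cd^4}\,\delta,\qquad\delta=CdK^5Ne^{-r_1N/2}.$$
This is at most $\varepsilon$ for some $N=\widetilde O\big(K^4(d^4K+\log(1/\varepsilon))\big)$. For that $N$, $\log(1/\delta)=\widetilde O(d^4K+\log(1/\varepsilon))$.

### D.4 Computational complexity

A pair $(i,j)$ uses $O(|\mathcal P|N^2)$ evaluations. Each index has at most one parent in each forest, so the sizes $|\mathcal P|$ sum to $O(d^2N)$. The total is $O(d^2N^3)$.

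Every stored map is defined directly by stored polynomials, so evaluating it involves no recursion. Besides interpolation, three operations are needed.

1. *Integrating the exponential of a polynomial, and inverting the integral.* The exponents are bounded by $CdK$. To obtain $n$ digits, truncate the exponential series after $O(dK+n)$ terms, integrate the resulting polynomial, and use bisection.
2. *Minimizing a univariate polynomial on $[0,1]$.* Isolate the real roots of its derivative and compare values.
3. *Selecting $\mathcal S_{ji}$.* Represent the polynomials by their rational values at the nodes. Following Awerbuch and Kleinberg (2008), start with a basis chosen among these vectors, and swap in any vector that has a coefficient of modulus greater than $2$. Each swap more than doubles the modulus of a fixed nonzero maximal minor. So the number of swaps is polynomial in $N$ and the bit length.

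All three take polynomial time with polynomially many digits. The density $q$ and its sampling map need $O(d^2)$ operations of the first kind. Each has Lipschitz constant at most $\Lambda^{Cd}$, so polynomially many digits suffice there too. ∎

## E Remaining Proofs

**Proof of Corollary 3.2.** Every importance weight $p(\mathbf z,\mathbf x)/q(\mathbf z)$ is at least $e^{-\varepsilon}p(\mathbf x)$. So each of the stated bounds is at least $\log p(\mathbf x)-\varepsilon$ at $q$. By Jensen's inequality, none exceeds $\log p(\mathbf x)$ at any density.

Under $p$, the two arguments of $c_{ij}$ in (2) have joint density $c_{ij}$. Hence
$$KL(p\,\|\,p^\tau)=\sum_{i<j:\ |D_{ij}|\ge\tau}\iint c_{ij}\log c_{ij}.$$
Since $|\log c_{ij}|\le4K$, it suffices to run the algorithm at accuracy $\varepsilon/(Cd^2K)$ and substitute $\hat c_{ij}$. Each integral is then the mutual information of $\hat g_{ij}$, which is computed as in Appendix D.4. ∎

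**Proof of Proposition 4.1.** Move one coordinate by a complex $\zeta$ with $|\zeta|\le\kappa/(dK_0)$, where $\kappa$ is a small absolute constant. By (A2) for $p_0$, the relative change of $p_0$ is $O(\kappa/d)$, and the arguments entering the second tree move by $O(\kappa/d)$.

The higher copulas have conditional distribution functions $u+\theta u(1-u)(1-2v)$. Each tree therefore enlarges perturbations of size at most $1$ by a factor of at most $1+C/d$. So all copula arguments move by $O(\kappa/d)$.

Each of the fewer than $d^2$ higher copula factors then has relative change $O(\kappa/d^2)$. For small $\kappa$ this gives $|p(\mathbf z+\zeta\mathbf e_k)|\le2p(\mathbf z)$. Cauchy's estimate yields (A2) with $K=2dK_0/\kappa$. ∎

**Proof of Proposition 4.2.** (a) Run the algorithm on the unnormalized density $1$. Suppose that it evaluates fewer than $2^d$ points, and without loss of generality at least one. Multilinear polynomials form a space of dimension $2^d$. So some multilinear $P$ with $\|P\|_\infty=1$ vanishes at all these points.

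Since $|\partial_kP|\le2$, the unnormalized density $1+P^2$ satisfies (A2) with $K=4$. It produces the same output. The difference of the two log posteriors has oscillation $\log2>2/3$, so the output cannot be within $1/6$ of both.

(b) Take a graph on $d\ge3$ vertices with maximum cut $\mu$, and put
$$Q(\mathbf z)=\sum_{\text{edges }ij}(z_i+z_j-2z_iz_j).$$
Then $Q$ is multilinear, its maximum on the cube is $\mu$, and $|\partial_kQ|\le d$. So $e^{d^3Q}$ satisfies (A2) with $K=d^4$. Integrating over a cube of side $d^{-4}$ at a maximizing vertex gives
$$d^3\mu-d-4d\log d\ \le\ \log\int e^{d^3Q}\ \le\ d^3\mu .$$
Since $d^3>d+4d\log d+2$, an estimate with error at most $1$ determines $\mu$. Computing the maximum cut is NP-hard. ∎
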